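# Fundamental limits of synchronization efficiency in sparse networks with time delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large noisy network with constant, symmetric, nonnegative linear couplings and a uniform delay $\tau$, the squared width of the synchronization landscape cannot fall below about $3.06D\tau$, where $D$ is the noise intensity. The optimal network is fully connected. We ask what becomes of this limit when links are scarce, optimizing over the topology and over all individual couplings. For $N$ nodes and at most $N-1+c$ links ($0\le c\le N$), we prove that the limit is $D\tau\,[\frac9\pi\log_2\frac{N}{c+1}+O(1)]$. Hierarchies with branching number four achieve it up to the $O(1)$ term. As $N/(c+1)\to\infty$, it can be approached only at the threshold of synchronizability. For networks in which every node has at most $d\ge3$ links, we determine the large-$N$ limit exactly (about $4.96D\tau$ for $d=3$). It is approached only by networks that look locally like a Bethe lattice with equal couplings.

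---

Agents in a noisy environment can stay coordinated by reacting to their neighbors. When the reactions are delayed, strong coupling leads to overcorrection, and the quality of the coordination is bounded. This *fundamental limit of synchronization efficiency* was found numerically by Hunt, Korniss and Szymanski [1]. Hod [2] traced it to the competition between two poles of a scaling function, one at zero coupling and one at the threshold of instability. The scaling function is known exactly [3,4], and the limit is attained only by the complete graph with equal couplings [4,5].

Large networks are rarely wired all-to-all. Work on sparse delayed networks has concentrated on tuning the couplings of prescribed graphs and on algorithms for adding or removing links [4–6]. Without delay, there are bounds on the width in terms of sparsity, degrees and distances [7,8], and the best tree with equal couplings is the star [9]. In that setting more coupling always helps, which is no longer true with delay. To our knowledge, no sharp limit is known for sparse delayed networks.

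In this Letter we obtain such limits under two restrictions: a budget on the total number of links, and a bound on the number of links at each node. Both answers are governed by the two poles of Ref. [2].

We begin with the model of Refs. [1,2]. The states of $N\ge2$ nodes evolve according to

$$
\partial_t h_i(t)=-\sum_j C_{ij}\,[h_i(t-\tau)-h_j(t-\tau)]+\eta_i(t), \tag{1}
$$

with constant couplings $C_{ij}=C_{ji}\ge0$ and white noise, $\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$. A *link* is a pair $e=ij$ with $g_e\equiv\tau C_{ij}>0$. The dimensionless Laplacian $L$ is defined by $\phi^TL\phi=\sum_{e=ij}g_e(\phi_i-\phi_j)^2$. Its eigenvalues are $0=\Lambda_0\le\Lambda_1\le\dots\le\Lambda_{N-1}=\Lambda_{\max}$.

The network is *synchronizable* if it is connected and $\Lambda_{\max}<\pi/2$. The squared width $w^2=N^{-1}\sum_i(h_i-\bar h)^2$, where $\bar h$ is the mean state, then has the steady-state average [3–5]

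$$
F\equiv\frac{\langle w^2(\infty)\rangle}{D\tau}=\frac1N\sum_{k=1}^{N-1}f(\Lambda_k),\qquad f(\Lambda)=\frac{1+\sin\Lambda}{\Lambda\cos\Lambda}. \tag{2}
$$

The minimum of $f$ is $f^*\approx3.06$, attained at $\Lambda^*=\cos\Lambda^*\approx0.739$.

Since $\Lambda f(\Lambda)=\tan(\pi/4+\Lambda/2)$, the partial fraction expansion of the tangent gives

$$
f(\Lambda)=\sum_p\frac{\rho_p}{|p-\Lambda|},\qquad 0<\Lambda<\frac\pi2. \tag{3}
$$

Here $p$ runs over $\{0\}\cup(\frac\pi2+2\pi\mathbb Z)$, with $\rho_0=1$ and $\rho_p=2/|p|$ for $p\neq0$. The terms $p=0$ and $p=\pi/2$ are the two poles of Ref. [2], and the remaining terms have a bounded sum. In particular, $f$ is strictly convex and $f(\Lambda)>1/\Lambda$.

A connected network needs $N-1$ links. Our first result gives the limit when $c$ spare links are available.

**Theorem 1.** *Let $0\le c\le N$. Over all synchronizable networks with $N$ nodes and at most $N-1+c$ links,*

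$$
\inf F=\frac9\pi\log_2\frac{N}{c+1}+O(1), \tag{4}
$$

*where the error is bounded by an absolute constant. If $N/(c+1)\to\infty$ and $F/\inf F\to1$ along a sequence of such networks, then $\Lambda_{\max}\to\pi/2$.*

For the second result, consider the Bethe lattice (the infinite $d$-regular tree) with all $g_e=x/d$. The spectral density of its adjacency matrix is the Kesten–McKay law [10,11], so the analogue of (2) is

$$
F_d(x)=\int_{-2\sqrt{d-1}}^{2\sqrt{d-1}}f\Big(x-\frac{x\alpha}{d}\Big)\,\frac{d\sqrt{4(d-1)-\alpha^2}}{2\pi(d^2-\alpha^2)}\,\mathrm d\alpha . \tag{5}
$$

We consider it for $0<x<x_{\rm th}\equiv\frac\pi2\,\frac{d}{d+2\sqrt{d-1}}$.

**Theorem 2.** *Fix an integer $d\ge3$. The function $F_d$ has a unique minimizer $x_d$, and $x_d<\pi/4$. Put $f_d=F_d(x_d)$. Every synchronizable network in which each node has at most $d$ links satisfies*

$$
F\ge f_d\Big(1-\frac{5+3\log_{d-1}N}{N}\Big). \tag{6}
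$$

*Random $d$-regular graphs with all $g_e=x_d/d$ have $F\to f_d$ in probability as $N\to\infty$.*

*Conversely, suppose that $N\to\infty$ and $F\to f_d$ along a sequence of networks obeying the degree bound. Then, for each fixed $k$, all but $o(N)$ nodes have the same neighborhood of radius $k$ as a node of the Bethe lattice. Moreover, all but $o(N)$ links have $g_e=x_d/d+o(1)$.*

We first prove Theorem 1. All implied constants in its proof are absolute. Regard the $g_e$ as electrical conductances, and let $R_{uv}$ be the effective resistance between $u$ and $v$. The pole $p=0$ contributes to $F$ the amount [12]

$$
F^{(0)}\equiv\frac1N\sum_{k\ge1}\frac1{\Lambda_k}=\frac1{N^2}\sum_{u<v}R_{uv}. \tag{7}
$$

We shall show that every connected network with at most $N-1+c$ links obeys

$$
\Lambda_{\max}F^{(0)}\ge K\ln\frac N{c+1}-O(1),\qquad K\equiv\frac9{\ln4}=6.492\ldots \tag{8}
$$

Since $F>F^{(0)}$ and $\Lambda_{\max}<\pi/2$, this gives the lower bound in (4). Together with the upper bound in (4), it also gives the last assertion of the theorem.

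The constant $K$ comes from an entropy inequality. For a finite probability vector $q$ with positive entries, put $s=\sum_i\sqrt{q_i}\ge1$ and $H=-\sum_iq_i\ln q_i$. Call $q$ *balanced* if $\frac32<s<3$ and $\max_iq_i<0.9$. We claim that

$$
KH\le(1+s)^2\ \text{ for all }q,\qquad KH\le0.98\,(1+s)^2\ \text{ for unbalanced }q. \tag{9}
$$

The first inequality is an equality for $q=(\frac14,\frac14,\frac14,\frac14)$.

To prove (9), let $m=s^2$ and $\xi_i=s\sqrt{q_i}$, so that $\sum\xi_i=\sum\xi_i^2=m$. Then

$$
H=\ln m-\frac2m\sum_i\xi_i(\xi_i\ln\xi_i-\xi_i+1).
$$

Taylor's theorem gives $\xi\ln\xi-\xi+1\ge(\xi-1)^2/[2\max(1,\xi)]$. Hence $H\le2\ln s$ and, more precisely,

$$
H-\frac{(1+s)^2}K\le\chi(m)-\frac Xm, \tag{10}
$$

where

$$
\chi(m)=\ln m-\frac{(1+\sqrt m)^2}K,\qquad X=\sum_i(\xi_i-1)^2\min(\xi_i,1).
$$

Since $m\chi'(m)=1-(m+\sqrt m)/K$, the function $\chi$ increases up to a point beyond $m=4$ and then decreases. We have $\chi(4)=0$ and $\chi(4.84)=1.57691\ldots-1.57729\ldots<0$. So $\chi\le0$ outside the interval $4<m<4.84$. Inside this interval $\chi'<0.019$, and therefore $\chi(m)\le0.019(m-4)<0.016$.

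For $m$ in this interval we use the identity $m=\sum_i\xi_i(2-\xi_i)$, in which every term is at most $1$. There are two cases.

* If at most four of the $\xi_i$ are $\ge\frac12$, then $m-4\le\sum_{\xi_i<1/2}2\xi_i\le8X$. Thus $X/m>0.025(m-4)>\chi(m)$.
* If at least five are $\ge\frac12$, then $m\ge\sum_{\xi_i\ge1/2}[1-(\xi_i-1)^2]\ge5-2X$. Thus $X/m>0.08/4.84>0.016>\chi(m)$.

This proves the first inequality in (9).

For the second, note that the convex function $0.98(1+s)^2-2K\ln s$ is negative at $s=2$ and positive at $s=\frac32$ and $s=3$. It is therefore positive outside $(\frac32,3)$, and there $H\le2\ln s$ suffices. If instead $\frac32<s<3$ and some $q_i\ge0.9$, then $X/m\ge(\sqrt{0.9}-\frac23)^2>0.079$. Equation (10) then gives $(1+s)^2-KH>0.063K>0.02(1+s)^2$. This completes the proof of (9).

Next we express the restriction that $\Lambda_{\max}$ places on the resistances. Let $T$ be a spanning tree of the network, and assign numbers $b_e\ge0$ to its links. Then

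$$
\Lambda_{\max}\sum_{e\in T}\frac{b_e}{g_e}\ge\sum_vP_v,\qquad P_v\equiv\Big(\sum_{e\in T,\ e\ni v}\sqrt{b_e}\Big)^2. \tag{11}
$$

Indeed, take $\phi_v=\pm\sqrt{P_v}$, with signs alternating along $T$. Then $\|\phi\|^2=\sum_{e=uv\in T}\sqrt{b_e}\,|\phi_u-\phi_v|$. By the Cauchy–Schwarz inequality this is at most $(\sum b_e/g_e)^{1/2}(\Lambda_{\max}\|\phi\|^2)^{1/2}$, which proves (11).

We now isolate the spare links. Mark the endpoints of the at most $c$ links outside $T$. Also mark at most $100$ nodes whose removal splits $T$ into pieces of at most $N/100$ nodes. To find them, root $T$ anywhere, and repeatedly mark a deepest node whose remaining subtree has more than $N/100$ nodes, discarding that subtree.

Let $S$ be the smallest subtree of $T$ containing all the marks. Let $Z$ consist of the marks and of the nodes with at least three links in $S$. Every leaf of $S$ is marked, so $1\le|Z|\le200(c+1)$. The tree $S$ is a union of $|Z|-1$ paths whose endpoints lie in $Z$ and whose interiors do not.

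The other nodes hang from $S$ in trees, each link of which is a bridge of the whole network. Orient these trees away from $S$, and let $n_v$ count $v$ and its descendants. Then $\sum_{v\in S}n_v=N$, and $n_v\le N/100$ for $v\notin S$. Put $b_e=n_v(1-n_v/N)$ if $e$ joins $v\notin S$ to its parent, and $b_e=0$ on $S$. Resistances add across bridges, so (7) becomes

$$
NF^{(0)}=\sum_{e\in T}\frac{b_e}{g_e}+\frac1{2N}\sum_{u,v\in S}n_un_vR_{uv}. \tag{12}
$$

For $v\in S$, let $\ell_v$ be its distance from $Z$ within $S$. Short-circuit $Z$ to a single node, which can only lower resistances. Every link has $g_e\le\Lambda_{\max}/2$. A node $v\in S\setminus Z$ is now joined to the merged node by two parallel paths, each of resistance at least $2\ell_v/\Lambda_{\max}$. It follows that $R_{uv}\ge(\ell_u+\ell_v)/\Lambda_{\max}$ unless $u$ and $v$ lie in the same component of $S\setminus Z$. On each such component $\sum n_u\le N/100$. Equations (11) and (12) therefore yield

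$$
N\Lambda_{\max}F^{(0)}\ge\sum_vP_v+0.99\sum_{v\in S}n_v\ell_v. \tag{13}
$$

We bound the first sum by telescoping. Define

$$
\Psi(n)=K(n\ln n+2\sqrt n)-\frac{160\,n^2}{N},\qquad \Delta_v=\Psi(n_v)-\sum_{u\text{ child of }v}\Psi(n_u).
$$

A childless node has $\Delta_v\le2K$. For any other node, write $y=\sqrt{n_v-1}$, and let $q$ be the probability vector with entries $n_u/y^2$, indexed by its children. The definition of $b_e$ gives

$$
P_v\ge\Big(1-\frac{n_v}N\Big)y^2(1+s)^2\quad(v\notin S),\qquad P_v\ge0.99\,y^2s^2\quad(v\in S).
$$

On the other hand,

$$
\Delta_v\le K\big[y^2H+3+(3-2s)y\big]-160\,(1-\max_uq_u)\,\frac{n_v^2}N. \tag{14}
$$

Here we used $n_v\ln n_v-y^2\ln y^2\le1+\ln(1+y^2)\le1+y$, together with $\sqrt{n_v}\le1+y$ and $\sum_un_u^2\le n_v^2\max_uq_u$. Three cases arise.

* If $v\notin S$ and $q$ is balanced, then (9) gives $\Delta_v\le y^2(1+s)^2+3K-16n_v^2/N$. Since $(1+s)^2<16$, this is at most $P_v+3K$.
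* If $v\notin S$ and $q$ is unbalanced, then (9) and $n_v\le N/100$ give $\Delta_v-P_v\le-0.04y^2+K(3+y)\le O(1)$.
* If $v\in S$, then $\Delta_v-P_v\le y^2(2K\ln s-0.99s^2)+K(3+y)\le O(n_v)$.

Since $\sum_v\Delta_v=\sum_{v\in S}\Psi(n_v)$, summing over all nodes gives

$$
\sum_vP_v\ge K\sum_{v\in S}n_v\ln n_v-O(N). \tag{15}
$$

At most $2|Z|$ nodes of $S$ share any one value of $\ell_v$, so $\sum_{v\in S}e^{-\ell_v/7}\le16|Z|$. Jensen's inequality with weights $n_v/N$ then gives

$$
\sum_{v\in S}n_v\Big(\ln n_v+\frac{\ell_v}7\Big)\ge N\ln\frac N{16|Z|}. \tag{16}
$$

Because $K/7<0.99$, Eqs. (13), (15) and (16) prove (8).

It remains to construct networks that meet this bound. We start from a core of $N_0$ nodes. For $c<4$ the core is a single node. For $c\ge4$ it is a cubic graph on $N_0=2\lfloor c/2\rfloor$ nodes whose spectral gap is bounded below by an absolute constant. Such graphs exist by Friedman's theorem [13]: the second adjacency eigenvalue of a random $d$-regular graph is at most $2\sqrt{d-1}+o(1)$ with probability tending to one. The cubic core uses $N_0/2+1\le c$ spare links.

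Make each core node the root of a tree with branching number four. Number the levels $j=1,\dots,J$ from the leaves up to the core, where $J$ is the least integer with $N_0(4^J-1)/3\ge N$. Delete leaves outside the core until $N$ nodes remain. Then $N_04^J\le16N$. Hence $J\le\log_4\frac N{c+1}+O(1)$, and level $j$ contains at most $16N4^{-j}$ nodes. Choose

$$
g_e=\frac\pi{18}(1-2^{-j})\ \text{ between levels }j\text{ and }j+1,\qquad g_e=\frac\pi{72}\ \text{ in the core}. \tag{17}
$$

For a child $u$ of $v$ we use $(\phi_u-\phi_v)^2\le3\phi_u^2+\frac32\phi_v^2$, and in the core we use $(\phi_u-\phi_v)^2\le2\phi_u^2+2\phi_v^2$. Writing $j(v)$ for the level of $v$, we obtain

$$
\phi^TL\phi\le\frac\pi2\sum_v\big(1-2^{-j(v)}\big)\phi_v^2 .
$$

The network is therefore synchronizable, and $\operatorname{tr}(\frac\pi2-L)^{-1}\le\frac2\pi\sum_v2^{j(v)}=O(N)$. By (3), $F=F^{(0)}+O(1)$. Resistances within the core are $O(1)$ because of its spectral gap. Equation (7) now gives

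$$
F\le\tfrac12\max_{u,v}R_{uv}+O(1)\le\frac{18}\pi\sum_{j=1}^{J-1}\frac1{1-2^{-j}}+O(1)\le\frac9\pi\log_2\frac N{c+1}+O(1).
$$

This completes the proof of Theorem 1. The construction also shows why running close to the instability costs so little: the levels that are nearly unstable contain very few nodes.

We turn to Theorem 2, where both poles contribute at leading order. One cannot simply argue that short loops are harmful. For example, if all $g_e$ equal a number between $\pi/8$ and $\pi/6$, a triangle is synchronizable while a long ring is not.

We shall use test functions that depend on graph distance, with constant or alternating signs. Such functions are familiar from bounds on extreme eigenvalues; see Nilli [14] and, for weighted graphs, Srivastava and Trevisan [15]. Here we take one test function for each pole and each node. The key point is that, at $x=x_d$, their combined contribution from *each link* is nonnegative, whatever its coupling.

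We first collect some properties of the Bethe lattice with $g_e=x/d$. Let $\epsilon_p=1$ for $p>0$ and $\epsilon_p=-1$ for $p\le0$, and put $M_p=\epsilon_p(p-L)$. For $0<x<x_{\rm th}$, the equation

$$
\frac1\theta+(d-1)\theta=d\Big(1-\frac px\Big) \tag{18}
$$

has exactly one root $\theta_p$ with $\kappa_p\equiv(d-1)\theta_p^2<1$. We have $\theta_0=\kappa_0=1/(d-1)$. For $p>0$ the root is negative, and its modulus decreases with $p$.

Let $\mathbf 1_r$ be the unit vector at a node $r$. Substitution shows that the square-summable solution of $M_p\phi=\mathbf 1_r$ is

$$
\phi_{p,r}(u)=a_p\,\theta_p^{\operatorname{dist}(r,u)},\qquad a_p=\frac{d\,|\theta_p|}{x(1-\theta_p^2)}. \tag{19}
$$

Define

$$
E_p\equiv\frac{\rho_p}x\,\phi_{p,r}^TL\phi_{p,r}=\frac{\rho_pa_p^2(1-\theta_p)^2}{1-\kappa_p}. \tag{20}
$$

Equation (3) and the identity $\partial_xL=L/x$ give

$$
F_d(x)=\sum_p\rho_pa_p,\qquad F_d'(x)=\sum_p\epsilon_pE_p. \tag{21}
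$$

These series converge locally uniformly, since $\rho_p$ and $a_p$ are $O(1/|p|)$.

We need two estimates. First, $E_0=(d-1)/[(d-2)x^2]>4/\pi^2$. For $p<0$ we have $L(L-p)^{-2}\le L/p^2$ and $L_{rr}=x$, so $E_p\le2/|p|^3$. Consequently

$$
\sum_{p<0}E_p\le\frac{16}{\pi^3}\sum_{j\ge1}\frac1{(4j-1)^3}\le\frac{16}{\pi^3}\Big(\frac1{27}+\frac1{72}\Big)<0.07E_0. \tag{22}
$$

Second, let $\sigma=(d-1)|\theta_{\pi/2}|$, so that $0<\sigma<\sqrt{d-1}$. Since $d^2(d-2)\ge(d-1)^3$ for $d\ge3$, we have

$$
\frac{E_{\pi/2}}{E_0}=\frac4\pi\,\frac{d^2(d-2)\,\sigma^2}{(d-1-\sigma)^2(d-1-\sigma^2)}\ge\frac4\pi\sigma^2. \tag{23}
$$

The function $F_d$ is strictly convex and diverges as $x\to0$. As $x\to x_{\rm th}$ we have $\sigma^2\to d-1$, so $F_d'\to+\infty$. Hence there is a unique minimizer $x_d$. From now on, all Bethe lattice quantities are evaluated at $x=x_d$.

The condition $F_d'(x_d)=0$ and (22) give $\sum_{p>0}E_p\le1.07E_0$. By (23), $\sigma^2\le1.07\pi/4$, and so $1.07\sigma^2<0.9$. In particular $\sigma<1$, which by (18) means that $x_d<\pi/4$.

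Now put $U_k=-\sum_p\epsilon_pE_p\kappa_p^k$. Since $\kappa_p\le\sigma^2\kappa_0$ for all $p>0$, we find

$$
U_0=0,\qquad U_k\ge E_0\kappa_0^k\,(1-1.07\sigma^{2k})>0\quad(k\ge1). \tag{24}
$$

Consider next any synchronizable network with degrees at most $d$. From here on, $L$ and $M_p$ refer to this network. Define $\phi=\phi_{p,r}$ by (19), with the same numbers $a_p$ and $\theta_p$, and with distance counted in links. For $p\ne0$ the matrix $M_p$ is positive definite, and completing the square gives

$$
(M_p^{-1})_{rr}=2a_p-|p|\,\|\phi\|^2+\epsilon_p\phi^TL\phi+\zeta^TM_p^{-1}\zeta,\qquad\zeta\equiv M_p\phi-\mathbf 1_r. \tag{25}
$$

The same identity holds on the Bethe lattice, with $\zeta=0$. In our network at most $d(d-1)^{k-1}$ nodes lie at distance $k\ge1$ from $r$, so $\|\phi\|^2$ is at most its Bethe lattice value. Comparing the two identities, we obtain

$$
\rho_p(M_p^{-1})_{rr}\ge\rho_pa_p-\epsilon_px_dE_p+\epsilon_p\rho_p\,\phi_{p,r}^TL\phi_{p,r}. \tag{26}
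$$

For $p=0$ we use the pseudoinverse of $L$, and replace $\mathbf 1_r$ by its projection orthogonal to the constants. This gives (26) with the extra term $-\frac2N\sum_u\phi_{0,r}(u)$ on the right. Each distance $1\le k\le\log_{d-1}N$ contributes at most $\frac32a_0$ to the sum over $u$. The node $r$ contributes $a_0$, and all larger distances together contribute at most $a_0$. The extra term is thus at least $-a_0(4+3\log_{d-1}N)/N$.

We now sum over $r$ and $p$. By (3), the left side becomes $NF+1$, because the zero mode contributes $\sum_{p\ne0}2/p^2=1$. Using (21) and $F_d'(x_d)=0$, we get

$$
NF\ge Nf_d-1-a_0(4+3\log_{d-1}N)+\sum_eg_eQ_e, \tag{27}
$$

where, for $e=uv$,

$$
Q_e=\sum_r\sum_p\epsilon_p\rho_p\,[\phi_{p,r}(u)-\phi_{p,r}(v)]^2 .
$$

We claim that $Q_e\ge0$. Nodes $r$ equidistant from $u$ and $v$ contribute nothing. Let $V_k$ be the set of nodes at distance $k$ from one endpoint of $e$ and $k+1$ from the other, and put $\nu_k=|V_k|/(d-1)^k$. Equation (20) and summation by parts, with $U_0=0$, give

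$$
Q_e=\sum_{k\ge0}\nu_k\,(U_{k+1}-U_k)=\sum_{k\ge1}(\nu_{k-1}-\nu_k)\,U_k. \tag{28}
$$

Every node of $V_{k+1}$ has a neighbor in $V_k$, namely the next node on a shortest path to the nearer endpoint. Every node of $V_k$ has a neighbor outside $V_{k+1}$, namely the next node on a shortest path to the farther endpoint. Hence $|V_{k+1}|\le(d-1)|V_k|$, so $\nu_k$ is nonincreasing. By (24), $Q_e\ge0$. Since $1<f_d$ and $a_0<f_d$, Eq. (27) implies (6).

To see that (6) is sharp, take a random $d$-regular graph with all $g_e=x_d/d$. Then $\Lambda_{\max}\le2x_d<\pi/2$. By Friedman's theorem, $\Lambda_1$ stays bounded away from zero with probability tending to one. The nonzero eigenvalues thus lie in a fixed compact interval on which $f$ is continuous. The adjacency spectrum converges to the Kesten–McKay law [11], so $F\to f_d$ in probability.

Finally, suppose that $N\to\infty$ and $F\to f_d$. Every term discarded between (25) and (26) is nonnegative, so each must tend to zero on average over $r$. We apply this to $p=\pi/2$, and write $a=a_p$ and $\theta=\theta_p$.

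One discarded term is the shortfall of $\|\phi\|^2$ from its Bethe lattice value. Its vanishing means that, for all but $o(N)$ nodes $r$, the spheres around $r$ up to radius $k+1$ have their maximal sizes. The neighborhood of radius $k$ is then that of the Bethe lattice.

The other discarded term is $\zeta^TM_p^{-1}\zeta\ge\frac2\pi\|\zeta\|^2$. If $r$ has the Bethe lattice neighborhood of radius two, and $u$ is adjacent to $r$, then

$$
\zeta_r=-a(1-\theta)(L_{rr}-x_d),
$$

$$
\zeta_u=-a(1-\theta)\Big[\theta\,(L_{uu}-x_d)-(1+\theta)\Big(g_{ru}-\frac{x_d}d\Big)\Big].
$$

The first formula shows that $L_{rr}=x_d+o(1)$ for all but $o(N)$ nodes. Since the degrees are bounded, the second then shows that $g_e=x_d/d+o(1)$ for all but $o(N)$ links. This completes the proof of Theorem 2.

Numerical evaluation of (21) gives the following rounded values. The last column is the known all-to-all limit, $\Lambda^*$ and $f^*$.

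| $d$ | 3 | 4 | 6 | 10 | all-to-all |
|---|---|---|---|---|---|
| $x_d$ | 0.66 | 0.66 | 0.67 | 0.69 | 0.74 |
| $f_d$ | 4.96 | 4.09 | 3.62 | 3.36 | 3.06 |

Ten links per node thus bring an arbitrarily large network within about $10\%$ of the all-to-all limit.

In summary, we have found how scarcity of links changes the fundamental limit of synchronization efficiency in the delayed model (1). With $c\le N$ spare links, the least squared width is $\frac9\pi D\tau\log_2[N/(c+1)]$, up to an error $O(D\tau)$. It is achieved by hierarchies with branching number four, whose couplings tend to $\pi/(18\tau)$ at the upper levels. When $c\ll N$, every asymptotically optimal network approaches the transition at $\Lambda_{\max}=\pi/2$. With at most $d\ge3$ links per node, the large-$N$ limit is exactly $f_dD\tau$, and it is reached by networks that stay away from the transition.

We have not determined the $O(1)$ term in (4). Nor have we decided whether $f_d$ remains the limit when only the *average* degree is bounded by $d$.

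---

[1] D. Hunt, G. Korniss, and B. K. Szymanski, Phys. Rev. Lett. **105**, 068701 (2010).

[2] S. Hod, *Analytic treatment of the network synchronization problem with time delays*, Phys. Rev. Lett. **105**, 208701 (2010).

[3] U. Küchler and B. Mensch, Stochastics Stochastics Rep. **40**, 23 (1992).

[4] D. Hunt, B. K. Szymanski, and G. Korniss, Phys. Rev. E **86**, 056114 (2012); arXiv:1209.4240.

[5] Y. Ghaedsharaf, M. Siami, C. Somarakis, and N. Motee, arXiv:1810.08287.

[6] L. Ballotta, M. R. Jovanović, and L. Schenato, arXiv:2109.00359.

[7] M. Siami and N. Motee, arXiv:1403.1494.

[8] Y. Yazıcıoğlu, W. Abbas, and M. Shabbir, arXiv:1908.11308.

[9] G. F. Young, L. Scardovi, and N. E. Leonard, arXiv:1105.2541.

[10] H. Kesten, Trans. Amer. Math. Soc. **92**, 336 (1959).

[11] B. D. McKay, Linear Algebra Appl. **40**, 203 (1981).

[12] A. Ghosh, S. Boyd, and A. Saberi, SIAM Rev. **50**, 37 (2008).

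[13] J. Friedman, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

[14] A. Nilli, Discrete Math. **91**, 207 (1991).

[15] N. Srivastava and L. Trevisan, arXiv:1707.06364.
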